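# Morse functions from weak submonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Morse's approximation theorem holds for every locally Lipschitz function $f$ on $\mathbb R^n$ whose subdifferential is weakly submonotone, and in particular for every lower-$\mathcal C^1$ function. There are arbitrarily $\mathcal C^1$-small functions $\varphi$ such that all critical points of $f+\varphi$ are nondegenerate. These points are isolated, satisfy strict complementarity and have an index. Near each of them, $f+\varphi$ is a constant plus a quadratic form in continuous coordinates. No stratification and no second order information is assumed. The approximation theorem is obtained for all weakly submonotone operators on $\mathbb R^n$ with closed graph and convex values. Conversely, among weakly regular locally Lipschitz functions, weak submonotonicity is necessary for the theorem to hold along all $\mathcal C^1$ curves.

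**Mathematics Subject Classifications (2020):** 49J52, 58E05, 47H05, 90C31.

**Key words:** weak submonotonicity, weak regularity, Morse functions, strict complementarity, calmness.

## 1 Introduction

Motivated by questions of calmness, Jourani [9] introduced weak regularity and weak submonotonicity, two pointwise first order relatives of prox-regularity. He proved that, for locally Lipschitz functions, the second property implies the first. In finite dimension, the locally Lipschitz functions with weakly submonotone subdifferential are those which are both regular and semismooth (Spingarn [13]). They include the lower-$\mathcal C^1$ functions, which are locally maxima of compact families of $\mathcal C^1$ functions.

For a smooth function, the basic source of stability is Morse's theorem: after a small perturbation, all critical points are nondegenerate. The nonsmooth versions of this theorem known to us rest on one of two structures. The first is a stratification into smooth pieces, as in Goresky and MacPherson [8], in Agrachev, Pallaschke and Scholtes [1] for piecewise smooth functions, and in Spingarn and Rockafellar [14] for nonlinear programs. In this direction, Drusvyatskiy, Ioffe and Lewis [5] proved that almost every linear perturbation of a lower semicontinuous semi-algebraic function has finitely many critical points, with strict complementarity at each of them and quadratic growth at the local minimizers. The second structure is a one-sided quadratic bound, which makes the graph of the subdifferential a Lipschitz manifold. It underlies Mignot's differentiability theorem [11] and Fu's Morse theory of sets of positive reach [6]. Corvellec's theory for continuous functionals [4] needs neither structure, but its Morse relations take isolated critical points as a hypothesis.

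A lower-$\mathcal C^1$ function has in general neither structure. Its kinks may be dense and may run along hypersurfaces which are only $\mathcal C^1$. A $\mathcal C^1$ perturbation does not move them, so the problem cannot be reduced to the previous cases by smoothing.

The aim of this paper is to show that weak submonotonicity alone is enough. Theorem 4.1 states that, for a weakly submonotone operator $T$ on $\mathbb R^n$ with closed graph and convex values, there are arbitrarily $\mathcal C^1$-small functions $\varphi$ such that all solutions of
$$0\in T(x)+\nabla\varphi(x)$$
are nondegenerate. In particular, the solutions are isolated and depend calmly on the left-hand side. Theorem 8.1 gives a converse: a weakly regular locally Lipschitz function has a weakly submonotone subdifferential if and only if this approximation is possible along every $\mathcal C^1$ curve. The conclusion is one of density in $\mathcal C^1$; linear perturbations do not suffice (Example 2). All our results are finite dimensional.

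The proof uses no second derivative of the data. We dig a small well around each zero and take the minimum of finitely many wells. New zeros appear where two wells meet, and they are handled by induction on the dimension. That such an interface raises the index by one is familiar from the Morse theory of minima of smooth functions (Gershkovich and Rubinstein [7]). The difficulty here is to make the interface transversal to all the kinks of $T$, and then to smooth it without creating uncontrolled zeros.

The paper is organized as follows. Sections 2 and 3 fix the notation and the tools. Section 4 defines nondegenerate zeros and states the main theorem. Sections 5 and 6 construct the interfaces and smooth them, and Section 7 completes the proof. Section 8 contains the converse and examples.

## 2 Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball and $\operatorname{ri}$ for the relative interior. A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to[0,+\infty]$ with $\omega(u)\to0$ as $u\to0$. Given a splitting $E_+\oplus E_-$ of a vector space, we write
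$$h=h_++h_-,\qquad Jh=h_+-h_- .$$
We fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,3/2)$, and set $\chi_r=\chi(\cdot/r)$.

A *manifold* is an embedded $\mathcal C^1$ submanifold $P$ of $\mathbb R^n$, without boundary. Its tangent space at $x$ is $P_x$, and linear forms on $P_x$ carry the Euclidean norm. The space $\mathcal C^1(P)$ has the topology of uniform convergence of $\varphi$ and $d\varphi$ on compact sets; it is a Baire space.

Let $M\subset P$ be a submanifold, $L\subset M$ a compact set and $\Omega\subset P$ an open set containing $L$. Charts and a partition of unity give a continuous linear operator $\mathcal C^1(M)\to\mathcal C^1(P)$ which extends each function from a fixed neighbourhood of $L$ in $M$, with support in a fixed compact subset of $\Omega$. We call it the *extension operator*.

## 3 Tools from nonsmooth analysis

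We denote by $\partial_Ff$, $\partial f$ and $\partial_cf$ the Fréchet, limiting and Clarke subdifferentials, and by $N(C,x)$ the limiting normal cone, which is empty for $x\notin C$. In finite dimension, $f$ is *weakly regular* (WR) at $x$ if and only if $\partial f(x)=\partial_Ff(x)$ [9, Theorem 4.2]. We say that $f$ is WR if this holds at every point.

For locally Lipschitz functions this is Clarke regularity, and then $\partial f=\partial_cf$. If such a function is composed with a $\mathcal C^1$ mapping $F$, then $f\circ F$ is WR and [3, Theorem 2.3.10]
$$\partial(f\circ F)(s)=F'(s)^*\partial f(F(s)).\tag{1}$$

**Definition 3.1** ([9]) *An operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is weakly submonotone if*
$$\liminf_{j\to\infty}\Big\langle w_j-v_j,\frac{x_j-x}{|x_j-x|}\Big\rangle\ge0$$
*whenever $x_j\to x$, $x_j\ne x$, and $w_j\in T(x_j)$, $v_j\in T(x)$ are bounded sequences.*

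If $f$ is locally Lipschitz and $\partial f$ is weakly submonotone, then $f$ is WR [9, Theorem 7.1].

The induction requires operators on manifolds.

**Definition 3.2** *A field on a manifold $P$ assigns to each $x\in P$ a possibly empty set $T(x)$ of linear forms on $P_x$, in such a way that $T$ is locally bounded and has closed graph in every chart. A zero of $T$ is a point $x$ with $0\in T(x)$.*

*1) The field is submonotone if its values are convex and, in charts, each point $x$ has a modulus $\omega$ such that*
$$\langle w-v,y-x\rangle\ge-\omega(|y-x|)\,|y-x|\qquad\forall v\in T(x),\ w\in T(y).\tag{2}$$

*2) The field is radial if, in charts, each point $x$ has a modulus $\omega$ such that*
$$|\langle \xi,y-x\rangle|\le\omega(|y-x|)\,|y-x|\qquad\forall \xi\in T(y).$$

If $T$ is weakly submonotone, with closed graph and convex values, then each truncation
$$T_R(x)=T(x)\cap B(0,R)$$
is a submonotone field on $\mathbb R^n$. Adding $d\varphi$, with $\varphi\in\mathcal C^1(P)$, preserves submonotone fields.

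If $F$ is $\mathcal C^1$ and $v,w$ stay bounded, then, as $s\to s_0$,
$$\langle F'(s)^*w-F'(s_0)^*v,s-s_0\rangle=\langle w-v,F(s)-F(s_0)\rangle+o(|s-s_0|).$$
Hence the pullback $s\mapsto F'(s)^*T(F(s))$ of a submonotone field is submonotone, and the pullback of a radial field is radial. In particular, both notions are independent of the chart and pass to the restriction $T|_M$ to a submanifold $M$.

**Lemma 3.1** *Let $S$ be a submonotone field near $0\in\mathbb R^k=E_+\oplus E_-$. Suppose that $0\in S(0)$ and that all elements of $S(0)$ vanish on $E_-$. Then there is a modulus $\omega$ such that, for $h$ small, $w\in S(h)$ and $e\in E_-$,*
$$|\langle w,e\rangle|\le\omega(|h|)|e|\quad\text{and}\quad\langle w,Jh\rangle\ge-\omega(|h|)|h|.\tag{3}$$

**Proof.** The first inequality follows from local boundedness and the closedness of the graph. For the second, write $\langle w,Jh\rangle=\langle w,h\rangle-2\langle w,h_-\rangle$, use (2) with $v=0$, and enlarge $\omega$. $\diamondsuit$

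## 4 Nondegenerate zeros: Definition and main theorem

**Definition 4.1** *Let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ have convex values. A zero $z$ of $S$ is nondegenerate of index $\nu$ if there is a splitting $\mathbb R^n=E_+\oplus E_-$, with $\dim E_-=\nu$, such that*

*i) $0\in\operatorname{ri}S(z)$, and $S(z)$ is orthogonal to $E_-$;*

*ii) for every $R>0$ there are $c,r>0$ such that*
$$\langle w,h_+-h_-\rangle\ge c|h|^2\quad\text{whenever } |h|\le r,\ w\in S(z+h),\ |w|\le R.\tag{4}$$

If $S$ is the gradient of a $\mathcal C^2$ function, this means exactly that the Hessian at $z$ is nonsingular with $\nu$ negative eigenvalues. In general, (4) gives a constant $c'>0$ with
$$d(0,S(x))\ge c'|x-z|\quad\text{for $x$ near $z$.}$$
So $z$ is an isolated zero and $S^{-1}$ is calm at $(0,z)$.

The following Morse lemma shows that nondegenerate critical points of Lipschitz functions are also topologically nondegenerate in the sense of Morse [12].

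**Proposition 4.1** *Let $g$ be locally Lipschitz and WR, and let $z$ be a nondegenerate zero of $\partial g$ of index $\nu$. Then*

*i) for some $c>0$ and all small $h$, we have $g(z+h)\ge g(z)+c|h|^2$ if $h\in E_+$, and $g(z+h)\le g(z)-c|h|^2$ if $h\in E_-$;*

*ii) there is a homeomorphism $\Theta$ between neighbourhoods of $0$, with $\Theta(0)=0$, such that*
$$g(z+h)=g(z)+|\Theta(h)_+|^2-|\Theta(h)_-|^2 .$$

*In particular, $\nu$ is the largest dimension of an affine subspace on which $z$ is a strict local maximizer, and $z$ is a local minimizer if and only if $\nu=0$.*

**Proof.** Assume that $z=0$ and $g(0)=0$. Choose a box $Q=\{|h_+|\le r,\ |h_-|\le r\}$ on which the inequality in (4) holds for all subgradients. Put $h^t=e^th_++e^{-t}h_-$. For $h\in Q\setminus\{0\}$, the set of $t$ with $h^t\in Q$ is an interval. On this interval, the derivative of $t\mapsto g(h^t)$ is almost everywhere at least $c|h^t|^2$. Integration gives i), with the constant $c/2$.

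Let $q(h)=|h_+|^2-|h_-|^2$. For $h\neq0$, the function $t\mapsto q(h^t)$ is strictly increasing. Its range is $]0,+\infty[$ if $h_-=0$, is $]-\infty,0[$ if $h_+=0$, and is $\mathbb R$ otherwise. By i), for $h\in Q\setminus\{0\}$ there is therefore a unique $t(h)$ with $q(h^{t(h)})=g(h)$, and $t(h)$ is continuous in $h$.

Set $\Theta(h)=h^{t(h)}$ and $\Theta(0)=0$. The mapping $\Theta$ is continuous at $0$, because both $q(\Theta(h))$ and $|\Theta(h)_+||\Theta(h)_-|=|h_+||h_-|$ tend to $0$. It is injective, because $g$ is strictly increasing along the orbits in $Q$. Invariance of domain gives ii).

Finally, a subspace of dimension greater than $\nu$ meets $E_+$ nontrivially. Together with i), this proves the last assertions. $\diamondsuit$

We can now state the main result.

**Theorem 4.1** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be weakly submonotone, with closed graph and convex, possibly empty, values. For every continuous function $\varepsilon:\mathbb R^n\to]0,+\infty[$ there is $\varphi\in\mathcal C^1(\mathbb R^n)$ such that*
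$$|\varphi(x)|+|\nabla\varphi(x)|\le\varepsilon(x)\quad\forall x\in\mathbb R^n$$
*and every zero of $T+\nabla\varphi$ is nondegenerate. In particular, every bounded set contains only finitely many zeros.*

The proof occupies Sections 5 to 7. We first give the main special cases.

**Corollary 4.1** *Let $f$ be locally Lipschitz on $\mathbb R^n$ and let $C\subset\mathbb R^n$ be closed. Suppose that $\partial f$ and $N(C,\cdot)$ are weakly submonotone. Then there are arbitrarily $\mathcal C^1$-small functions $\varphi$ such that all solutions of*
$$0\in\partial f(x)+\nabla\varphi(x)+N(C,x)$$
*are nondegenerate. They are finite in number if $C$ is compact. If $C=\mathbb R^n$, Proposition 4.1 applies to $f+\varphi$ at each of them.*

**Proof.** The sets $\partial f(x)$ are convex because $f$ is WR. Taking $w_j=0$ in Definition 3.1 shows that all limiting normals to $C$ are Fréchet normals, so the cones $N(C,x)$ are convex too. Since $\partial f$ is locally bounded, the operator $\partial f+N(C,\cdot)$ has closed graph and is weakly submonotone. Apply Theorem 4.1. $\diamondsuit$

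The hypotheses hold when $f$ is lower-$\mathcal C^1$ and $C$ is subsmooth, for instance convex, prox-regular or amenable (see [13] and [2]).

**Corollary 4.2** *Let $A$ be a maximal monotone operator on $\mathbb R^n$ and let $G:\mathbb R^n\to\mathbb R^n$ be continuous. Then there are arbitrarily $\mathcal C^1$-small functions $\varphi$ such that all solutions of $0\in G(x)+\nabla\varphi(x)+A(x)$ are nondegenerate.*

**Proof.** The operator $G+A$ satisfies the hypotheses of Theorem 4.1. $\diamondsuit$

## 5 Transversal hypersurfaces from submonotonicity

For a field $T$, let $V(x)$ be the linear span of $T(x)-T(x)$, with $V(x)=\{0\}$ if $T(x)$ is empty. This space describes the kink of $T$ at $x$. It does not change when a differential is added to $T$.

**Proposition 5.1** *Let $T$ be a submonotone field on a manifold $P$. Then the functions $\rho$ satisfying*
$$\rho(x)=0\ \Longrightarrow\ d\rho(x)\notin V(x)\tag{5}$$
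*are dense in $\mathcal C^1(P)$.*

We deduce this from a lemma. Given a field $\Lambda$, we call $x$ a *contact point* of $\rho$ if $\rho(x)=0$ and $d\rho(x)\in\Lambda(x)$.

**Lemma 5.1** *Let $\Lambda$ be a radial field on $P$ and let $K\subset P$ be compact. The functions without contact points in $K$ form an open dense subset of $\mathcal C^1(P)$.*

**Proof.** Openness follows from compactness. We prove density by induction on $k=\dim P$. If $k=0$, the set $K$ is finite and it suffices to make $\rho$ nonzero on $K$.

Let $k\ge1$. Finite intersections of open dense sets are dense, so we may assume that $K$ lies in a chart. Using a cutoff, we may then assume that $P$ is open in $\mathbb R^k$. Fix $\rho_0\in\mathcal C^1(P)$ and $\delta>0$.

For each contact point $a\in K$ of $\rho_0$, choose $r_a\in]0,1[$ such that $B(a,2r_a)\subset P$ and, for $y\in B(a,2r_a)$ and $\xi\in\Lambda(y)$,
$$|\langle\xi,y-a\rangle|\le\tfrac\delta3|y-a|,\qquad|\langle\nabla\rho_0(y),y-a\rangle-\rho_0(y)|\le\tfrac\delta3|y-a|.\tag{6}$$
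The second inequality can be achieved because $\rho_0(a)=0$. Cover the compact set of these contact points by the interiors of finitely many balls $B(a_i,r_{a_i})$, $1\le i\le N$. For $r_i\in]r_{a_i},2r_{a_i}[$, put
$$c_0=0,\qquad c_i(y)=\delta(|y-a_i|-r_i),\qquad\psi=\min_{0\le i\le N}c_i .$$
By Sard's theorem, we can choose the $r_i$ so that, for every $I\subset\{0,\dots,N\}$ with at least two elements, the set
$$M_I=\{y\in P\setminus\{a_1,\dots,a_N\}:\ c_i(y)=c_j(y)\ \ \forall i,j\in I\}$$
is empty or a smooth submanifold of codimension $|I|-1$.

At each centre $a_i$ we have $\rho_0+\psi<0$. Removing small open neighbourhoods of the centres from $K$, we obtain a compact set $K_*$ such that $\rho_0+\psi$ is bounded above by a negative constant on $K\setminus K_*$.

We claim that $\rho_0+c_i$ has no contact point in $K_i=K_*\cap\{\psi=c_i\}$. For $i=0$ this follows from the choice of the cover. Let $i\ge1$, and let $y\in K_i$ satisfy $\rho_0(y)+c_i(y)=0$. Since $c_i(y)\le0$, we have $y\in B(a_i,r_i)$ and $\rho_0(y)\ge0$. By (6),
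$$\langle\nabla(\rho_0+c_i)(y),y-a_i\rangle\ge\tfrac{2\delta}3|y-a_i|>\langle\xi,y-a_i\rangle\qquad\forall\xi\in\Lambda(y),$$
which proves the claim.

By the induction hypothesis and the extension operator, each $I$ determines an open dense set of functions $g\in\mathcal C^1(P)$ with the following property: the restriction of $\rho_0+\psi_I+g$ to $M_I$ has no contact point in $K_*\cap M_I$ for the field $\Lambda|_{M_I}$. Here $\psi_I$ is the common value of the $c_i$, $i\in I$, on $M_I$. Take $g$ in all these sets. Take it so small that $\rho_0+c_i+g$ still has no contact point in $K_i$ for each $i$, and that $\rho_0+\psi+g$ is still bounded above by a negative constant on $K\setminus K_*$.

Let $\psi_t$ be the standard mollifications of $\psi$. We show that $\rho_0+g+\psi_t$ has no contact point in $K$ for small $t$. Otherwise, contact points accumulate, as $t\to0$, at some $y\in K_*$. Let $I=\{i:c_i(y)=\psi(y)\}$. Near $y$, the gradient of $\psi$ is almost everywhere one of the $\nabla c_i$, $i\in I$. Passing to the limit, we get $(\rho_0+g+\psi)(y)=0$ and
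$$\nabla(\rho_0+g)(y)+p\in\Lambda(y)\quad\text{for some }p\in\operatorname{conv}\{\nabla c_i(y):i\in I\}.$$
If $I=\{i\}$, then $y$ is a contact point of $\rho_0+c_i+g$ in $K_i$. If $|I|\ge2$, the gradients $\nabla c_i(y)$, $i\in I$, agree on the tangent space of $M_I$, so $y$ is a contact point on $M_I$. Both cases have been excluded.

Since $|\psi_t|\le2\delta$ and $|\nabla\psi_t|\le\delta$, density follows. $\diamondsuit$

**Proof of Proposition 5.1.** Set $\Lambda_j(x)=j\,(T(x)-T(x))\cup\{0\}$. Since $T(x)$ is convex, $V(x)=\bigcup_{j\ge1}\Lambda_j(x)$.

Each $\Lambda_j$ is a radial field. Indeed, if $T(x)$ is empty, so is $T(y)$ for $y$ near $x$. Otherwise, let $y\to x$ and $w,w'\in T(y)$. There is $v\in T(x)$ with $|w-v|=o(1)$, uniformly in $w$. By (2),
$$\langle w,y-x\rangle\le\langle v,y-x\rangle+o(|y-x|)\le\langle w',y-x\rangle+o(|y-x|),$$
and $w$, $w'$ can be interchanged.

Now apply Lemma 5.1 to the fields $\Lambda_j$ and to countably many compact sets covering $P$, and use Baire's theorem. $\diamondsuit$

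## 6 Smoothing of minima

Inequality (4) is not invariant under $\mathcal C^1$ changes of coordinates. During the induction we use the following variant, which is invariant.

**Definition 6.1** *A zero $z$ of a submonotone field $S$ on $P$ is simple if $0\in\operatorname{ri}S(z)$ and there are a splitting $P_z=E_+\oplus E_-$ and a vector field $X$ near $z$ such that $S(z)$ vanishes on $E_-$ and, in a chart centred at $z$,*
$$X(h)=Jh+o(|h|),\qquad\langle w,X(h)\rangle>0\quad\text{for all small }h\ne0\text{ and }w\in S(h).$$
*Given a submonotone field $T$, a function $\varphi\in\mathcal C^1(P)$ is admissible at $x$ if $x$ is either not a zero or a simple zero of $T+d\varphi$.*

Simple zeros are isolated. So the set of points at which $\varphi$ is admissible is open, and each compact subset of it contains finitely many zeros. We shall prove the following assertion by induction on $k$.

$(A_k)$ *For every submonotone field $T$ on a $k$-dimensional manifold $P$, every compact set $K\subset P$ and every $\delta>0$, there is $\varphi\in\mathcal C^1(P)$, admissible on $K$, with $\sup|\varphi|<\delta$ and $\sup|d\varphi|<\delta$.*

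The first lemma provides a $\mathcal C^1$ saddle which is steeper than any given modulus.

**Lemma 6.1** *Let $\mathbb R^k=E_+\oplus E_-$ be an orthogonal splitting and let $\omega$ be a modulus. There are a continuous nondecreasing function $\lambda>0$ on $]0,+\infty[$ and a function $\Phi\in\mathcal C^1(\mathbb R^k)$ with the following properties.*

*i) As $u\to0$, we have $\lambda(u)\to0$ and $(\omega(u)+u)/\lambda(u)\to0$. Moreover, $\int_0^1\lambda(u)\,du/u=+\infty$.*

*ii) We have $\Phi(0)=0$, $\nabla\Phi(0)=0$ and, for $h\neq0$,*
$$|\nabla\Phi(h)|\le4\lambda(|h|),\qquad\langle\nabla\Phi(h),Jh\rangle\ge\lambda(|h|)|h|.$$
*If $E_-=\{0\}$, then $\Phi(h)=\lambda(|h|)|h|$.*

*iii) Let $S$ be a submonotone field near $0$ and let $M$ be a $J$-invariant subspace. Suppose that $0$ is a simple zero of $S|_M$ for the induced splitting. Then, for every small $r>0$ and all sufficiently small $\kappa>0$, the field $(S+\kappa\nabla(\chi_r\Phi))|_M$ has no zero in $M\cap B(0,2r)$ other than $0$.*

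**Proof.** Choose a bounded concave modulus $\ell$, of class $\mathcal C^1$ on $]0,+\infty[$, with
$$\ell(u)\ge\max\{\omega(u),1/|\log u|\}\quad\text{for small }u.$$
For instance, take a bounded concave modulus $\ell_0$ with this bound and set $\ell(u)=\int_1^2\ell_0(su)\,ds$. Then $\lambda=\sqrt\ell$ satisfies i), and concavity gives $0\le u\lambda'(u)\le\lambda(u)/2$.

Put $q(h)=\langle Jh,h\rangle$, $\Phi(h)=\lambda(|h|)q(h)/|h|$ and $\Phi(0)=0$. For $h\ne0$,
$$\nabla\Phi(h)=\lambda(|h|)\Big(\frac{2Jh}{|h|}-\frac{q(h)h}{|h|^3}\Big)+\lambda'(|h|)\frac{q(h)h}{|h|^2}.$$
Since $|Jh|=|h|$ and $|q(h)|\le|h|^2$, assertion ii) follows.

For iii), let $X$ be the vector field on $M$ given by Definition 6.1. By ii), for $r$ small and $h\in M$ with $0<|h|\le2r$, we have $\langle\nabla\Phi(h),X(h)\rangle\ge0$ and $\langle w,X(h)\rangle>0$ for all $w\in S(h)$. This excludes zeros with $0<|h|<r$, whatever $\kappa>0$ is. On the compact set $M\cap\{r\le|h|\le2r\}$ the field $S|_M$ has no zero, and this remains true for small $\kappa$. $\diamondsuit$

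The next lemma is the main step of the proof.

**Lemma 6.2** *Let $k\geq1$ and suppose that $(A_{k-1})$ holds. Let $T$ be a submonotone field on a $k$-dimensional manifold $P$, and let $K\subset P$ be compact. Let $\varphi_1,\varphi_2\in\mathcal C^1(P)$ satisfy $\sup|d\varphi_i|<\delta$. Suppose that each $\varphi_i$ is admissible at all points of $K$ where it equals $\min(\varphi_1,\varphi_2)$. Then, for every $\eta>0$, there is $\varphi\in\mathcal C^1(P)$, admissible on $K$, with*
$$\sup|\varphi-\min(\varphi_1,\varphi_2)|<\eta,\qquad\sup|d\varphi|<\delta.$$

**Proof.** We write $\rho=\varphi_2-\varphi_1$ throughout. In Step 1 we replace the $\varphi_i$ by arbitrarily close functions which satisfy the same hypotheses.

*Step 1: preparation of the interface.* By compactness, there is $\beta>0$ such that $\varphi_1$ is admissible on $K\cap\{\rho\ge-\beta\}$ and $\varphi_2$ is admissible on $K\cap\{\rho\le\beta\}$. The two fields $T+d\varphi_i$ have finitely many zeros in $K\cap\{|\rho|\le\beta\}$. Adding a small constant to $\varphi_2$, we may assume that none of them lies in $K\cap\{\rho=0\}$.

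Choose relatively compact open sets $\Omega_0$ and $\Omega$ with
$$K\cap\{\rho=0\}\subset\Omega_0\subset\overline{\Omega_0}\subset\Omega,$$
such that neither field has a zero in $\overline\Omega$. These properties and the hypotheses of the lemma survive small $\mathcal C^1$ perturbations of the $\varphi_i$ supported in $\Omega$. We make two such perturbations.

First, by Proposition 5.1 and a cutoff, we change $\varphi_2$ so that (5) holds in $\Omega_0$. Since $0\in V(x)$, the set $M=\Omega_0\cap\{\rho=0\}$ is a hypersurface of $P$. It contains the compact set $L=K\cap\{\rho=0\}$.

Second, by $(A_{k-1})$ and the extension operator, we add the same small function to $\varphi_1$ and $\varphi_2$ so that all zeros of $(T+d\varphi_1)|_M$ in $L$ are simple. This does not change $\rho$.

*Step 2: a first smoothing.* For $\epsilon>0$, let $m_\epsilon$ be a $\mathcal C^1$ function on $\mathbb R$ with $0\le m_\epsilon'\le1$ and $m_\epsilon(t)=\min(t,0)$ for $|t|\ge\epsilon$. Put
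$$\varphi^\epsilon=\varphi_1+m_\epsilon(\rho).$$
This function is within $\epsilon$ of $\min(\varphi_1,\varphi_2)$, and its differential lies on the segment $[d\varphi_1,d\varphi_2]$. It is admissible on $K\cap\{|\rho|>\epsilon\}$.

As $\epsilon\to0$, the zeros of $T+d\varphi^\epsilon$ in $K\cap\{|\rho|\le\epsilon\}$ can accumulate only at points $z\in L$ such that
$$0\in T(z)+d\varphi_1(z)+\tau\,d\rho(z)\quad\text{for some }\tau\in[0,1].\tag{7}$$
Such points are zeros of $(T+d\varphi_1)|_M$, so there are finitely many of them. Moreover, $0<\tau<1$, because neither $T+d\varphi_1$ nor $T+d\varphi_2$ has a zero in $L$.

It therefore suffices to modify $\varphi^\epsilon$ in small disjoint balls around these points. The balls must be independent of $\epsilon$, and the modified function must be admissible in them for all small $\epsilon$.

*Step 3: coordinates.* Fix $z$ and $\tau$ as in (7), and put
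$$S=T+d\varphi_1+\tau\,d\rho.$$
Then $S|_M=(T+d\varphi_1)|_M$, and this field has a simple zero at $z$, with a splitting $M_z=E_+\oplus E_-'$.

Since $d\rho(z)\notin V(z)$, there is $b\in P_z$ annihilated by $V(z)$ with $\langle d\rho(z),b\rangle=1$. For the same reason, restriction to $M_z$ is injective on $V(z)$, which is the affine hull of $S(z)$. Hence $0\in\operatorname{ri}S(z)$, and $S(z)$ vanishes on
$$E_-=E_-'\oplus\mathbb Rb.$$

Choose a chart $y=(s,t)$ centred at $z$, with $t=\rho$, in which $b$ is the last basis vector and $E_+$, $E_-'$ are complementary coordinate subspaces of $\{t=0\}$. Let $\omega$ be a modulus for which (3) holds, and let $\lambda$ and $\Phi$ be given by Lemma 6.1. Put
$$F_\epsilon(t)=m_\epsilon(t)-\tau t,\qquad\gamma=\min(\tau,1-\tau).$$
Then $\varphi^\epsilon=\varphi_1+\tau t+F_\epsilon(t)$, and
$$|F_\epsilon(t)|\le|t|+\epsilon,\qquad -tF_\epsilon'(t)\ge-\epsilon,\qquad|F_\epsilon'(t)|\ge\gamma\ \text{ if }|t|\ge\epsilon.\tag{8}$$

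*Step 4: the modification.* We make the following choices, in this order.

- Take $r$ small, with $\omega(2r)\le\gamma/4$.
- Take $\kappa$ small, with $\kappa|\nabla(\chi_r\Phi)|\le\gamma/4$, so that Lemma 6.1 iii) applies to $M=\{t=0\}$.
- Take $r_1\in]0,r[$ with $\omega\le\kappa\lambda/4$ on $]0,r_1]$.
- Take $r_0\in]0,r_1[$ and a $\mathcal C^1$ function $\mu$, equal to $0$ on $[0,r_0]$ and to $1$ on $[r_1,+\infty[$, with $0\le u\mu'(u)\le\kappa\lambda(u)/8$.

The last choice is possible because $\int_0^1\lambda(u)\,du/u$ diverges. For $\epsilon\le r_0$, define on $B(0,2r)$
$$\varphi=\varphi_1+\tau t+\mu(|y|)F_\epsilon(t)+\kappa\chi_r\Phi .$$
This function agrees with $\varphi^\epsilon$ near the boundary of the ball. By (8),
$$|F_\epsilon(t)|\,\mu'(|y|)\le2|y|\mu'(|y|)\le\kappa\lambda(|y|)/4.\tag{9}$$
Thus $d\varphi$ is within $O(\kappa)$ of
$$d\varphi_1+\big((1-\mu)\tau+\mu m_\epsilon'\big)d\rho\in[d\varphi_1,d\varphi_2].$$
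Also $|\varphi-\varphi^\epsilon|=O(r+\kappa)$. The two required bounds on $\varphi$ therefore hold if $r$, $\kappa$ and $\epsilon$ are small.

It remains to examine the zeros. An element of $(T+d\varphi)(y)$ has the form
$$\widetilde w=w+\nabla\big(\mu(|y|)F_\epsilon(t)\big)+\kappa\nabla(\chi_r\Phi)(y),\qquad w\in S(y).$$

Suppose first that $0<|y|\le r_1$. The last coordinate of $Jy$ is $-t$. By (3), (8), (9) and Lemma 6.1 ii),
$$\langle\widetilde w,Jy\rangle\ge\Big(1-\frac14-\frac14\Big)\kappa\lambda(|y|)|y|-\epsilon\mu(|y|).$$
This is positive as soon as $\epsilon<\kappa\lambda(r_0)r_0/2$. Since $(T+d\varphi)(z)=S(z)$, the point $z$ is a simple zero, and it is the only zero with $|y|\le r_1$.

Suppose next that $r_1\le|y|\le2r$ and $|t|\ge\epsilon$. Here $\mu=1$, and (3) and (8) give
$$|\langle\widetilde w,b\rangle|\ge\gamma-\gamma/4-\gamma/4>0.$$

Suppose finally that $r_1\le|y|\le2r$ and $|t|\le\epsilon$. The $s$-components of $\widetilde w$ are those of $w+\kappa\nabla(\chi_r\Phi)(y)$. By Lemma 6.1 iii), they cannot all vanish at a point of the compact set $\{t=0,\ r_1\le|y|\le2r\}$. Since $S$ is locally bounded with closed graph, the same is true in a neighbourhood of this set, which does not depend on $\epsilon$.

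Hence, for small $\epsilon$, the function $\varphi$ is admissible on the whole ball. Together with Step 2, this proves the lemma. $\diamondsuit$

## 7 Nondegeneracy from weak submonotonicity

**Lemma 7.1** *Assertion $(A_k)$ holds for every $k$.*

**Proof.** In dimension $0$ every zero is simple, so $(A_0)$ holds with $\varphi=0$. Suppose that $(A_{k-1})$ holds.

*Step 1: finite minima.* We show by induction on $N$ that Lemma 6.2 holds for any finite family $c_0,\dots,c_N$ in place of $\varphi_1,\varphi_2$. The case $N=0$ is trivial. Let $m=\min_{j<N}c_j$.

Admissibility is an open condition and $K$ is compact. So, for small $\beta>0$, the function $c_N$ is admissible on $K\cap\{c_N\le m+\beta\}$. Likewise, each $c_j$ with $j<N$ is admissible at the points of
$$K'=K\cap\{m\le c_N+\beta\}$$
where $c_j=m$.

The induction hypothesis gives a function $\varphi'$, admissible on $K'$, with $\sup|\varphi'-m|<\beta$ and $\sup|d\varphi'|<\delta$. The pair $\varphi',c_N$ satisfies the hypotheses of Lemma 6.2 on $K$. Applying that lemma, with $\beta$ small, gives the assertion.

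*Step 2: wells.* Let $a\in K$ be a zero of $T$, and work in a chart centred at $a$. Apply Lemma 6.1 with $E_-=\{0\}$ and the modulus $\omega$ of (2). Take $r$ so small that $\omega<\lambda$ on $]0,2r]$. Since $T(a)$ is convex and contains $0$, there is $p$ with
$$-p\in\operatorname{ri}T(a),\qquad|p|\le\lambda(r)/2.$$
Put $\theta=r\lambda(r)/4$ and
$$c(h)=\theta+\chi_r(h)\big(\langle p,h\rangle+\Phi(h)-2\theta\big),$$
and extend $c$ by the constant $\theta$ to the rest of $P$.

Both $\sup|c|$ and $\sup|dc|$ are $O(\lambda(2r))$, hence smaller than $\delta/2$ for small $r$. We have $c(a)=-\theta<0$, and $c\ge\theta$ outside $\{|h|<r\}$. For $0<|h|<r$ and $w\in T(h)$, relation (2) with $v=-p$ gives
$$\langle w+\nabla c(h),h\rangle\ge\big(\lambda(|h|)-\omega(|h|)\big)|h|>0.$$
So $a$ is a simple zero of $T+dc$, and $c$ is admissible on $\{c\le0\}$.

*Step 3: conclusion.* The zeros of $T$ in $K$ form a compact set. Cover it by the sets $\{c_j<0\}$ of finitely many wells $c_1,\dots,c_N$, and put $c_0=0$. Each $c_j$, including $c_0$, is admissible at the points of $K$ where it is the minimum of the family. Step 1, with $\eta=\delta/2$, gives the function required in $(A_k)$. $\diamondsuit$

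**Proof of Theorem 4.1.** We may assume that $\varepsilon\le1$. If $|\nabla\varphi|\le1$, then $T+\nabla\varphi$ and $T_2+\nabla\varphi$ have the same zeros, where $T_2$ is the truncation of $T$ at radius $2$. Admissibility will refer to the field $T_2$.

*Step 1: a function admissible everywhere.* We construct functions $\varphi_j$, $j\ge1$, such that $\varphi_j$ is admissible on $B(0,j)$ and $\varphi_{j+1}=\varphi_j$ near $B(0,j)$. The function $\varphi_1$ is given by $(A_n)$ and a cutoff.

Given $\varphi_j$, there are $j<r<r'<j+1$ such that $\varphi_j$ is admissible on $B(0,r')$ and $T_2+\nabla\varphi_j$ has no zero in the shell $\{r\le|x|\le r'\}$. Let $\zeta$ be a smooth function with compact support, equal to $0$ near $B(0,r)$ and to $1$ near $\{r'\le|x|\le j+1\}$. Apply $(A_n)$ to $T_2+\nabla\varphi_j$ and $B(0,j+1)$. This gives an arbitrarily small function $g$, and we put
$$\varphi_{j+1}=\varphi_j+\zeta g.$$
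For $g$ small, no zero appears in the shell, so $\varphi_{j+1}$ is admissible on $B(0,j+1)$.

Taking the increments small enough, we obtain a limit $\psi\in\mathcal C^1(\mathbb R^n)$ which is admissible everywhere and satisfies $|\psi|+|\nabla\psi|\le\varepsilon/2$.

*Step 2: from simple to nondegenerate zeros.* The zeros of $T+\nabla\psi$ form a closed discrete set. Let $z$ be one of them, with its splitting $E_+\oplus E_-$. The convex sets $T(z)$ and $T_2(z)$ coincide near $-\nabla\psi(z)$. So condition i) of Definition 4.1 holds for $T+\nabla\psi$.

After an affine change of coordinates, we may assume that $z=0$ and that the splitting is orthogonal. Lemma 3.1, applied to the fields $T_R+\nabla\psi$ for $R=2,3,\dots$, gives moduli $\omega_R$. By a diagonal choice, there is one modulus $\omega$ which dominates each $\omega_R$ near $0$.

Let $\Phi$ be given by Lemma 6.1, and add $\kappa\chi_r\Phi$ to $\psi$, with $r$ and $\kappa$ small. By Lemma 6.1 iii), with $M=\mathbb R^n$, no new zero is created. The value of the operator at $z$ does not change. For each $R$, all sufficiently small $h\neq0$ and all $w\in T_R(h)+\nabla\psi(h)$, we have
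$$\langle w+\kappa\nabla\Phi(h),Jh\rangle\ge\big(\kappa\lambda(|h|)-\omega(|h|)\big)|h|\ge|h|^2 .$$
Thus $z$ becomes nondegenerate.

We make this modification at every zero, in a locally finite family of disjoint balls. We take each $\kappa$ so small that the added function and its gradient have total size at most $\varepsilon/2$. The resulting function $\varphi$ has the required properties. $\diamondsuit$

## 8 Weak submonotonicity from isolated critical points

In this section, we show that Morse approximation detects exactly the difference between weak regularity and weak submonotonicity. A critical point of $g$ is a zero of $\partial g$.

**Theorem 8.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and WR. Then the following assertions are equivalent:*

*i) $\partial f$ is weakly submonotone;*

*ii) for every $m\geq1$ and every $\mathcal C^1$ mapping $F:\mathbb R^m\to\mathbb R^n$, the functions $\varphi$ such that all critical points of $f\circ F+\varphi$ are nondegenerate are dense in $\mathcal C^1(\mathbb R^m)$;*

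*iii) for every $\mathcal C^1$ curve $F:\mathbb R\to\mathbb R^n$, the functions $\varphi$ such that all critical points of $f\circ F+\varphi$ are isolated are dense in $\mathcal C^1(\mathbb R)$.*

**Proof.** *i)* $\Longrightarrow$ *ii)*: By (1), $\partial(f\circ F)$ is the pullback of a submonotone field, so it is a submonotone field. For any $\varphi_0\in\mathcal C^1(\mathbb R^m)$, apply Theorem 4.1 to $\partial(f\circ F)+\nabla\varphi_0$.

*ii)* $\Longrightarrow$ *iii)*: Nondegenerate zeros are isolated.

*iii)* $\Longrightarrow$ *i)*: Suppose that weak submonotonicity fails at $x$. Passing to subsequences, we find numbers $t_j>0$ with $t_{j+1}\le t_j/2$, unit vectors $u_j\to u$, subgradients $w_j\in\partial f(x+t_ju_j)$ converging to some $w$, and $v\in\partial f(x)$, such that
$$\alpha:=\langle w,u\rangle<\langle v,u\rangle=:\beta .$$
Let $\zeta$ be a smooth function supported in $]3/4,3/2[$ with $\zeta(1)=1$, and put
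$$F(t)=x+tu+\sum_jt_j\,\zeta(t/t_j)\,(u_j-u).$$
The terms of the sum have disjoint supports. So $F$ is $\mathcal C^1$, with $F'(0)=u$ and $F(t_j)=x+t_ju_j$.

Consider the nonempty open set of functions $\varphi$ with $\alpha<-\varphi'(0)<\beta$. For such a $\varphi$, let $g=f\circ F+\varphi$. By (1), $g$ has the positive Fréchet subgradient $\beta+\varphi'(0)$ at $0$. Hence $g(t)>g(0)$ for small $t>0$.

For large $j$, the function $g$ has the negative Fréchet subgradient $\langle w_j,F'(t_j)\rangle+\varphi'(t_j)$ at $t_j$. Hence $g(t)>g(t_j)$ for $t$ slightly smaller than $t_j$.

The maximum of $g$ on $[0,t_j]$ is therefore attained at an interior point. This point is critical, because $\partial g=\partial_cg$. These critical points converge to $0$, which is then a critical point that is not isolated. This contradicts iii). $\diamondsuit$

By Spingarn's theorem, weak submonotonicity of the subdifferential of a locally Lipschitz function is the conjunction of regularity and of semismoothness in the sense of Mifflin [10]. Neither property is sufficient by itself, even for obtaining isolated critical points.

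**Example 1** *1) Let $\beta:]0,+\infty[\to[0,1]$ be continuous, with $\beta(2^{-j})=1$ for all $j\ge1$ and $\int_0^x\beta=o(x)$ as $x\to0$. Set*
$$f(x)=\int_0^{|x|}(1-2\beta(t))\,dt.$$
*Then $f$ is $\mathcal C^1$ off $0$, and $\partial f(0)=\partial_Ff(0)=[-1,1]$. So $f$ is WR. If $|\varphi'(0)|<1$, the derivative of $f+\varphi$ changes sign infinitely often in every interval $]0,r[$.*

*2) On a small disc around $0\in\mathbb R^2$, use polar coordinates $(r,\theta)$ and set*
$$f(x)=x_1-3r\max\Big\{0,\ \frac1{\log(1/r)}-d(\theta,\vartheta(r))\Big\},\qquad\vartheta(r)=\log\log(1/r),$$
*where $d$ is the distance on the circle and $f(0)=0$. This function is Lipschitz, and it is piecewise smooth off $0$. The function $f(x)-x_1$ is $o(r)$ and its radial derivative tends to $0$. So $f$ is semismooth.*

*Let $|\nabla\varphi|<1$. Along the spiral $\theta=\vartheta(r)$,*
$$f+\varphi-\varphi(0)=r\big(\langle(1,0)+\nabla\varphi(0),(\cos\vartheta(r),\sin\vartheta(r))\rangle+o(1)\big).$$
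*This expression changes sign infinitely often as $r\to0$. So $f+\varphi$ has local minimizers along the spiral which accumulate at $0$. Near each point of the spiral, $f+\varphi$ increases when one leaves the spiral along a circle centred at $0$. These points are therefore local minimizers in the plane.*

The last example shows that the linear perturbations of the semi-algebraic theory cannot be used in Theorem 4.1.

**Example 2** *Let $f\in\mathcal C^1(\mathbb R)$ be such that $f'$ coincides on $[0,1]$ with the first coordinate of a Peano curve filling $[-1,1]^2$. Then $\partial f$ is weakly submonotone. However, for every $p\in[-1,1]$, the function $x\mapsto f(x)-px$ has uncountably many critical points in $[0,1]$.*
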